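\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\R}{\mathbb R}
\newcommand{\w}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\1}{\mathbf 1}
\newcommand{\tp}{\overset{P}{\longrightarrow}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{Efficiency of $Z$-estimators tuned in sample:\\ exact conditions beyond Donsker classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{portier} proved that an estimated tuning parameter can replace its limit in a $Z$-estimator, with no rate of convergence, if the estimating functions form a Donsker class. We replace the Donsker condition by a necessary and sufficient one. It involves only the conditional expectations of the estimating functions given the part of an observation that is used for tuning. For conditional moment restrictions it reduces to explicit integrability criteria, under which the size restriction is weakened or disappears. In weighted regression we characterize the error laws for which all consistent weights, all Glivenko--Cantelli weights, or all weights that are Lipschitz in the residuals are efficient. For instance, if the errors have a symmetric, unimodal, absolutely continuous density, then any bounded consistent weights learned from the absolute residuals of a rounded pilot estimator are efficient. No entropy bound, stability, rate or sample splitting is needed.
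\end{abstract}

\section{Introduction}

Let $Z_1,\dots,Z_n$ be a sample from a law $P$ on $\mathcal Z$, with empirical measure $\Pn$ and empirical process $\Gn=\sqrt n(\Pn-P)$. Suppose that $\theta_0\in\R^p$ solves $P\psi_\eta(\theta_0)=0$ for every value of a tuning parameter $\eta\in\mathcal H$. Each $\eta$ gives an estimator $\w\theta(\eta)$, a zero of $\theta\mapsto\Pn\psi_\eta(\theta)$. The preferred value $\eta_0$, usually the one with the smallest variance, is estimated by some $\w\eta$ from the same sample. We call $\w\theta(\w\eta)$ \emph{efficient} if it has the same first-order expansion as $\w\theta(\eta_0)$.

The main theorem of \citet[Theorem 3]{portier}, which follows the approach of \citet{andrews}, gives efficiency for every consistent $\w\eta$ when the functions $\psi_\eta(\theta)$ form a Donsker class. For weight functions on $\R^q$, this asks for more than $q/2$ derivatives on the H\"older scale.

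The Donsker condition protects against an $\w\eta$ that may use the data in any way. In practice $\w\eta$ is often computed from a summary $T(Z_i)$ of each observation, such as the covariates and the absolute residual of a pilot fit. Our purpose is to find the exact condition in this situation. We show that every consistent $\w\eta$ is efficient if and only if the empirical process indexed by
\[
E\big[\psi_\eta(\theta_0)(Z)\mid T(Z)\big],\qquad\eta\in\mathcal H,
\]
is asymptotically equicontinuous at $\eta_0$ (Theorem \ref{th:eff}). The choice $T(z)=z$ recovers Portier's theorem and adds a converse. For other summaries the condition can hold on arbitrarily large sets $\mathcal H$. Theorem \ref{th:cmr} makes it explicit for conditional moment restrictions.

The main application in \citet{portier} is weighted regression with a convex loss $\rho$, with conditionally symmetric errors, and with weights learned from absolute residuals. Let $\pi(u\mid x)$ be the conditional error density, let $k_x(u)=\rho'(u)\pi(u\mid x)$, and let $\TV$ denote total variation. Theorems \ref{th:reg} and \ref{th:lip} give the following classification of bounded consistent weights.
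\begin{center}
\begin{tabular}{lll}
Weights & Pilot & All are efficient iff the errors are symmetric and\\\hline
arbitrary & rounded & $E\TV(k_X)<\infty$ and $k_X$ is absolutely continuous\\
Glivenko--Cantelli & rounded & $E\TV(k_X)<\infty$\\
Lipschitz in the residuals & any & the density $\pi$ exists (away from $0$)
\end{tabular}
\end{center}
For densities of smoothness $\gamma\in(0,1)$, the threshold $q/2$ becomes $(1-\gamma)q/2$. We also treat quantile regression, where symmetry is not needed.

Other ways around the Donsker condition are known. Sample splitting \citep{bickel,dml,ccl} changes the estimator. \citet{csa} keep the estimator, but require that replacing one observation changes $\w\eta$ by $o(n^{-1/2})$. \citet{vw07} and \citet{chenchiang} allow classes that vary with $n$, still under complexity bounds. \citet{carroll} and \citet{robinson} analyse particular smoothers, without assuming symmetry. The results below complement these: they exploit what the learner sees, and they cover unstable learners with unrestricted range.

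The closest work is \citet{vdv88}, \citet[Section 25.8]{vdv98} and \citet{fhps}, the last of which builds on \citet{schick}. There, conditioning on suitable statistics is combined with Le Cam's discretization to construct efficient semiparametric estimators without splitting. We take both ideas from this literature; the use of sign symmetry for estimated weights goes back at least to \citet{kakwani}. Those constructions centre the score under the law indexed by the pilot value and return to $P$ by contiguity, which in regression requires finite Fisher information. We work under $P$ alone and measure the defect in centring. This covers models in which contiguity fails or no sufficient statistic exists, and it yields the converses. To our knowledge, the characterizations in Theorems \ref{th:eff}, \ref{th:cmr}, \ref{th:reg} and \ref{th:lip} are new.

Section \ref{s:ex} lists examples of summaries. Section \ref{s:theory} contains the general theory, and Section \ref{s:reg} applies it to weighted regression. Two auxiliary lemmas are proved in the Appendix.

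\section{Examples}\label{s:ex}

A summary $T_{n,b}$ may depend on $n$ and on the value $b$ of a pilot estimator of $\theta_0$.

\begin{example}[full data]\label{ex:full}
With $T_{n,b}(z)=z$, the estimator $\w\eta$ is unrestricted. This is the setting of Portier's theorem.
\end{example}

\begin{example}[weighted regression]\label{ex:abs}
Let $T_{n,b}(x,y)=(x,|y-b^Tx|)$. Any regression of squared residuals on the covariates uses only this summary, including its tuning by cross-validation. So do the kernel weights in Section 4 of \citet{portier}.
\end{example}

\begin{example}[quantile regression]\label{ex:quant}
At level $\tau$, the optimal weight is the conditional error density at zero \citep{neweypowell}. It can be learned by regressing $D/h_n$ on $x$, where
\[
D=\1\{-\tau h_n<y-b^Tx\le(1-\tau)h_n\}.
\]
Here $T_{n,b}(x,y)=(x,D)$.
\end{example}

\section{$Z$-estimation theory}\label{s:theory}

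We assume $P|\psi_{\eta_0}(\theta_0)|^2<\infty$ and put $f_\eta=\psi_\eta(\theta_0)-\psi_{\eta_0}(\theta_0)$. The letters $c,C$ denote positive constants that do not depend on $n$, and $\varepsilon_i$ are independent random signs. Suprema are handled in outer probability. Symmetrization, contraction and maximal inequalities are used as in \citet{vw96}.

The space $\mathcal Z$ and the range of the measurable maps $T_{n,b}$ are standard Borel. We write $\Pi_{n,b}f=E[f(Z)\mid T_{n,b}(Z)]$, computed from a fixed regular conditional distribution. A \emph{learner} is a family
\[
\w\eta_b=A_{n,b}\big(T_{n,b}(Z_1),\dots,T_{n,b}(Z_n)\big)\in\mathcal H,\qquad b\in\R^p,
\]
such that $f_{\w\eta_b}(z)$ is jointly measurable in the summaries and $z$. A \emph{pilot} is a statistic $\wt\theta=\theta_0+O_P(n^{-1/2})$, and we set $\w\eta=\w\eta_{\wt\theta}$. The pilot is \emph{discrete} if, for each $M$, the number of its possible values within $Mn^{-1/2}$ of $\theta_0$ is bounded in $n$. Rounding any pilot to the grid $n^{-1/2}\mathbb Z^p$ makes it discrete. A \emph{local sequence} is a nonrandom $b_n=\theta_0+O(n^{-1/2})$; it is itself a discrete pilot.

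A union bound gives Le Cam's device: for a discrete pilot and events $E_{n,b}$,
\begin{equation}\label{lecam}
P(E_{n,b_n})\to0\text{ for every local sequence}\quad\Longrightarrow\quad P(E_{n,\wt\theta})\to0 .
\end{equation}

\subsection{Asymptotic expansion}

\begin{theorem}\label{th:exp}
Let the pilot be discrete. Assume that
\begin{enumerate}[({a}1)]
\item $\Pn\psi_{\w\eta}(\w\theta)=o_P(n^{-1/2})$ and, for an invertible matrix $B$,
\[
\Pn\{\psi_{\w\eta}(\w\theta)-\psi_{\w\eta}(\theta_0)\}=B(\w\theta-\theta_0)+o_P(n^{-1/2}+|\w\theta-\theta_0|);
\]
\item $\Pn|f_{\w\eta}|^2\tp0$, and $|f_\eta|\le F$ for all $\eta$, where $u^2P(F>u)\to0$ as $u\to\infty$.
\end{enumerate}
Let $L_n$ be the value of $\Gn\Pi_{n,b}f_\eta$ at $(b,\eta)=(\wt\theta,\w\eta)$. Then
\begin{equation}\label{exp}
-B\sqrt n(\w\theta-\theta_0)=\Gn\psi_{\eta_0}(\theta_0)+L_n+o_P(1+|L_n|).
\end{equation}
Hence $\w\theta$ is efficient, meaning that $-B\sqrt n(\w\theta-\theta_0)=\Gn\psi_{\eta_0}(\theta_0)+o_P(1)$, if and only if $L_n\tp0$.
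\end{theorem}

\begin{proof}
Let $S_n=\sqrt n\Pn f_{\w\eta}$. By (a1),
\[
\Gn\psi_{\eta_0}(\theta_0)+S_n+B\sqrt n(\w\theta-\theta_0)=o_P(1+\sqrt n|\w\theta-\theta_0|).
\]
Therefore $\sqrt n|\w\theta-\theta_0|=O_P(1+|S_n|)$, and (\ref{exp}) holds with $S_n$ in place of $L_n$. We record that, under (a1) alone and for any $\w\eta$,
\begin{equation}\label{score}
\w\theta\text{ is efficient}\iff S_n\tp0 .
\end{equation}

It remains to show that $S_n-L_n\tp0$, which we do for one coordinate. The tail condition gives $c_n\to0$ such that $r_n=\sqrt nPF\1\{F>c_n\sqrt n\}\to0$. Fix $b$, let $\mathcal T$ be generated by the $n$ summaries, and write $f=f_{\w\eta_b}$. Given $\mathcal T$, the function $f$ is fixed and the variables
\[
V_i=n^{-1/2}f(Z_i)\1\{F(Z_i)\le c_n\sqrt n\}
\]
are independent. Moreover, $\sqrt n\Pn(f-\Pi_{n,b}f)$ is within $2r_n$ of $U=\sum_i(V_i-E[V_i\mid\mathcal T])$ in $L_1$.

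Put $v=\sum_iE[V_i^2\mid\mathcal T]$. On $\{v\le2\delta\}$ we have $P(|U|>\epsilon\mid\mathcal T)\le2\delta/\epsilon^2$. The conditional variance of $\sum V_i^2$ is at most $c_n^2v$, so on $\{v>2\delta\}$ we have $P(\sum V_i^2\le\delta\mid\mathcal T)\le2c_n^2/\delta$. Thus, for every $b$,
\[
P\big(|\sqrt n\Pn(f-\Pi_{n,b}f)|>2\epsilon,\ \Pn f^2\le\delta\big)\le\frac{2\delta}{\epsilon^2}+\frac{2c_n^2}{\delta}+\frac{2r_n}{\epsilon}.
\]
Take $\delta=\delta_n\to0$ so slowly that $c_n^2/\delta_n\to0$ and $P(\Pn|f_{\w\eta}|^2>\delta_n)\to0$, and apply (\ref{lecam}).
\end{proof}

\subsection{Efficiency}

Let $\mathcal H$ be a subset of a Banach space, and let $\mathcal H(\delta)=\{\eta\in\mathcal H:\|\eta-\eta_0\|\le\delta\}$.

\begin{theorem}\label{th:eff}
Assume that, for every $\delta_n\to0$, conditions (a1) and (a2) hold with $(\eta,\w\theta(\eta))$ in place of $(\w\eta,\w\theta)$, uniformly in $\eta\in\mathcal H(\delta_n)$. Consider the statements:
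\begin{enumerate}[(i)]
\item for every local sequence and every $\delta_n\to0$, $\ \sup_{\eta\in\mathcal H(\delta_n)}|\Gn\Pi_{n,b_n}f_\eta|\tp0$;
\item for every discrete pilot and every learner with $\|\w\eta-\eta_0\|\tp0$, $\w\theta(\w\eta)$ is efficient;
\item for every such pilot and learner, $\sqrt n(\w\theta(\w\eta)-\theta_0)$ and $\sqrt n(\w\theta(\eta_0)-\theta_0)$ have the same limit law.
\end{enumerate}
Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii). If $\mathcal H$ is separable and Borel, and $(\eta,z)\mapsto f_\eta(z)$ is measurable, the three statements are equivalent.
\end{theorem}

\begin{proof}
Choose $\delta_n\to0$ with $P(\w\eta\in\mathcal H(\delta_n))\to1$. Then (i) and (\ref{lecam}) give $L_n\tp0$, so (ii) follows from Theorem \ref{th:exp}. Clearly (ii) implies (iii).

Suppose that (i) fails. There are a signed coordinate vector $u$ and $c>0$ such that, along a subsequence, with probability at least $c$ some $\eta\in\mathcal H(\delta_n)$ satisfies $u^T\Gn\Pi_{n,b_n}f_\eta>c$. This inequality depends on the data only through the summaries. Let $\w\eta$ be such an $\eta$ when one exists, and $\eta_0$ otherwise. By the Jankov--von Neumann theorem \citep[Theorem 18.1]{kechris}, the choice can be made universally measurable, hence Borel after a change on a null set. With the pilot $b_n$, we have $u^TL_n\ge0$, and $u^TL_n$ does not tend to $0$ in probability.

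If (iii) held, (\ref{exp}) would show that $L_n$ is tight, and that $U_n=u^T\Gn\psi_{\eta_0}(\theta_0)$ and $U_n+u^TL_n$ have the same limit law. Then $E\{\arctan(U_n+u^TL_n)-\arctan U_n\}\to0$. As $U_n$ is tight, this forces $u^TL_n\tp0$, a contradiction.
\end{proof}

\begin{remark}
Theorem 3 of \citet{portier} is a special case. It assumes uniform consistency of $\w\theta(\eta)$, the Donsker property of $\{\psi_\eta(\theta)\}$, $L_2$-continuity in $\theta$ (uniformly in $\eta$) and in $\eta$, and uniform differentiability of $P\psi_\eta(\theta)$ with a derivative $B_\eta$ that is continuous at $\eta_0$. Asymptotic equicontinuity then gives both (i) and the uniform version of (a1), with $B=B_{\eta_0}$. In Example \ref{ex:full} we have $S_n=L_n$, so the implication (i)$\Rightarrow$(ii) needs neither (a2) nor the measurability assumptions. Condition (a1) concerns increments in $\theta$ only; in Section \ref{s:reg} it is verified with no restriction on the size of $\mathcal H$.
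\end{remark}

\begin{remark}
The law $P$ is fixed, and the learners built in our converse statements depend on it. The converses determine what consistency can guarantee. They do not say that a given learner fails.
\end{remark}

\subsection{Conditional moment restrictions}

Let $\psi_w(\theta)(Z)=w(X)\varphi(Z,\theta)$, where $X$ is a function of $T_{n,b}(Z)$. Assume that $\varphi_0=\varphi(\cdot,\theta_0)$ satisfies $E[\varphi_0\mid X]=0$ and $P|\varphi_0|^2<\infty$. All weights, including the target $w_0$, take values in a compact interval $I$. With $\xi_{n,b}=\Pi_{n,b}\varphi_0$,
\[
L_n=\sqrt n\,\Pn(\w w-w_0)\xi_{n,\wt\theta}.
\]
We consider four types of learned weights. Classes $\mathcal W$ are assumed pointwise measurable.
\begin{itemize}
\item[(A)] Arbitrary consistent weights: $\Pn|\w w-w_0|\tp0$.
\item[(U)] Uniformly consistent weights: $\sup_x|\w w(x)-w_0(x)|\tp0$.
\item[(G)] $P|\w w-w_0|\tp0$, and $P(\w w\in\mathcal W)\to1$ for some Glivenko--Cantelli class $\mathcal W$.
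\item[(E$_a$)] As (G), with $E\sup_{w\in\mathcal W}|\sum_{i\le m}\varepsilon_iw(x_i)|\le Cm^{1-a}$ for all $m$ and $x_1,\dots,x_m$. Here $0<a<1/2$.
\end{itemize}
By chaining, a uniform entropy of order $\epsilon^{-1/a}$ gives the bound in (E$_a$). Thus H\"older balls of smoothness $\alpha<q/2$ on $[0,1]^q$ have $a=\alpha/q$. By contraction, $\{|w-w_0|:w\in\mathcal W\}$ is Glivenko--Cantelli when $\mathcal W$ is, so every type is contained in (A). Truncating $\varphi_0$ shows that (A) implies (a2). Therefore, under (a1), the next theorem characterizes efficiency.

\begin{theorem}\label{th:cmr}
Fix one of the four types. Then $L_n\tp0$ for all discrete pilots and all learners of that type if, for every local sequence, $\xi_n=\xi_{n,b_n}$ satisfies the corresponding condition:
\begin{itemize}
\item[\rm(A)] $\sqrt n|\xi_n|$ is uniformly integrable;
\item[\rm(G)] $\sqrt nE[\,|\xi_n|\mid X]$ is uniformly integrable;
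\item[\rm(U)] $\sqrt nP|\xi_n|$ is bounded;
\item[\rm(E$_a$)] $n^{1/2-a}\int_0^\infty P(|\xi_n|>u)^{1-a}du\to0$.
\end{itemize}
If the law of $X$ has no atoms and $w_0\pm\kappa$ takes values in $I$ for some $\kappa>0$, each condition is also necessary.
\end{theorem}

\begin{proof}
Each condition holds if and only if it holds for every coordinate, so we take $\xi_n$ real. Write $\zeta_n=\sqrt n|\xi_n|$ and $\Delta=w-w_0$. Note that $E[\xi_n\mid X]=0$. Also $(\xi_n^2)$ is uniformly integrable, by conditional Jensen's inequality.

\medskip\noindent\emph{Sufficiency.} By (\ref{lecam}), it is enough to bound $\sqrt n|\Pn\Delta\xi_n|$ uniformly over the relevant $\Delta$. For (U), the bound is $\|\Delta\|_\infty\Pn\zeta_n$. For (A), it is $M\Pn|\Delta|+C\Pn\zeta_n\1\{\zeta_n>M\}$, for any $M$.

For the other two types, symmetrization gives
\begin{equation}\label{sym}
E\sup_{\mathcal W}\sqrt n|\Pn\Delta\xi_n|\le\frac2nE\sup_{\mathcal W}\Big|\sum_i\varepsilon_i\zeta_n(Z_i)\Delta(X_i)\Big|.
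\end{equation}
For (E$_a$), write $|\xi_n|=\int_0^\infty\1\{|\xi_n|>u\}du$, as in the multiplier inequality of \citet{hanwellner}. If $N(u)=\#\{i:|\xi_n(Z_i)|>u\}$, then (\ref{sym}) is at most
\[
Cn^{-1/2}\int_0^\infty EN(u)^{1-a}du\le Cn^{1/2-a}\int_0^\infty P(|\xi_n|>u)^{1-a}du .
\]

For (G), fix $M$, $l$ and $\epsilon$. Put $m_n=E[\zeta_n\mid X]$, $H=n/l$ and $\zeta'=\zeta_n\1\{m_n\le M,\ \zeta_n\le H\}$. Then
\[
P(\zeta_n-\zeta')\le Pm_n\1\{m_n>M\}+lP\xi_n^2,
\]
and $P\xi_n^2\to0$ because $P|\xi_n|\to0$. Given the data, draw independent Bernoulli variables $I_i$ with means $\zeta'(Z_i)/H$. Since $P(I_i=1\mid X_i)\le M/H$, for large $n$ the pairs $(X_i,I_i)$ can be coupled with independent Bernoulli$(M/H)$ variables $J_i\ge I_i$ that are independent of the $X_i$. The Glivenko--Cantelli property gives $E\sup_{\mathcal W}|\sum_{i\le m}\varepsilon_i\Delta(X_i)|\le\epsilon m+C_\epsilon$ for all $m$. By Jensen's inequality and then contraction,
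\[
\frac1nE\sup_{\mathcal W}\Big|\sum_i\varepsilon_i\zeta'(Z_i)\Delta(X_i)\Big|\le\frac HnE\sup_{\mathcal W}\Big|\sum_i\varepsilon_iJ_i\Delta(X_i)\Big|\le\epsilon M+\frac{C_\epsilon}{l}.
\]
Let $n\to\infty$, $l\to\infty$, $\epsilon\to0$ and $M\to\infty$, in this order.

\medskip\noindent\emph{Necessity.} Take a measurable $U$ such that $U(X)$ is uniform on $[0,1)$. Divide $[0,1)$ into $n^3$ equal intervals and call their preimages cells. With probability tending to one, the $X_i$ lie in distinct cells. We use the pilot $b_n$ and define $\Delta=\w w-w_0$ on the cell of each $X_i$. We set $\Delta=0$ on empty cells, when two points share a cell, and for $n$ outside the subsequence considered. On the cell of $X_i$, the sign of $\Delta$ is that of $\xi_n(Z_i)$, and its modulus is as follows.

If $P\zeta_n\to\infty$ along a subsequence, take the modulus $d_n=1/P\zeta_n$. This learner is of type (U), hence (A). It is also of type (G), because its possible values over all $n$ form a totally bounded set in the supremum norm. We may therefore assume, for (A) and (G), that $P\zeta_n$ is bounded.

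If $\zeta_n$ is not uniformly integrable, then $P\zeta_n\1\{\zeta_n>M_n\}\ge c$ along a subsequence, for some $M_n\to\infty$. Take the modulus $d_n(Z_i)$, where $d_n=\kappa\1\{\zeta_n>M_n\}$. This learner is of type (A).

If $m_n$ is not uniformly integrable, there are sets $D_n$ of covariate values and a subsequence along which $P\zeta_n\1_{D_n}\ge c$ and $\sum_nP(X\in D_n)<\infty$. Take the modulus $d_n(x)=\kappa\1_{D_n}(x)$. For each $N$, all but finitely many possible values of $\w w$ lie in the bracket $w_0\pm\kappa\1_{\cup_{n\ge N}D_n}$. So the $L_1$ bracketing numbers are finite, and the learner is of type (G).

In these three cases $L_n=\Pn d_n\zeta_n$ with probability tending to one. The right side has mean bounded away from zero. Its variance is at most $Pd_n^2\xi_n^2$, which tends to zero because $d_n$ is bounded and $Pd_n\to0$. Hence $L_n$ does not tend to zero.

For (E$_a$), take the modulus $\kappa j^{-a}$ on the cell of the observation with the $j$th largest $|\xi_n(Z_i)|$. Then $P|\Delta|\le\kappa n^{-2}$, and the learner is of type (E$_a$) by Lemma \ref{lem:class}. When the cells are distinct,
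\[
L_n=\kappa n^{-1/2}\int_0^\infty\sum_{j\le N(u)}j^{-a}\,du\ge\kappa n^{-1/2}\int_0^\infty N(u)^{1-a}du .
\]
Let $\lambda(u)=nP(|\xi_n|>u)$, the mean of the binomial variable $N(u)$. By dominated convergence,
\[
n^{-1/2}\int_{\{\lambda<8\}}\lambda^{1-a}du\le\int_0^\infty\min\big\{8,\ v^{-2}P\xi_n^2\1\{|\xi_n|>\sqrt nv\}\big\}^{1-a}dv\to0 .
\]
So if the condition fails, then $y_n=n^{-1/2}\int_{\{\lambda\ge8\}}(\lambda/2)^{1-a}du\ge c$ along a subsequence. Insert the factor $\1\{N(u)\ge\lambda(u)/2\}$ in this integral, and call the result $V$. Then $0\le V\le y_n$, and Chebyshev's inequality gives $EV\ge y_n/2$. Thus $P(V\ge y_n/4)\ge1/3$. Since $L_n\ge\kappa V$ when the cells are distinct, $L_n$ does not tend to zero.
\end{proof}

\section{Application to weighted regression}\label{s:reg}

Let $Y=\theta_0^TX+e$, and let $\w\theta$ minimize $\sum_i\w w(X_i)\rho(Y_i-\theta^TX_i)$. Then $\varphi(Z,\theta)=Xg(Y-\theta^TX)$ with $g=\rho'$. In Sections \ref{s:arb} and \ref{s:lip} we use the summary of Example \ref{ex:abs} and assume the following.
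\begin{enumerate}[(c1)]
\item $X\in\R^p$ is bounded, its first coordinate is $1$, and its law has no atoms.
\item $g$ is odd, nondecreasing, Lipschitz, positive on $(0,\infty)$, and almost surely differentiable at $e$. Moreover $E[g(e)\mid X]=0$ and $Eg(e)^2<\infty$.
\item The weights take values in $[0,K]$, and $B=-E[w_0(X)g'(e)XX^T]$ is invertible. For the converse statements, also $\kappa\le w_0\le K-\kappa$ for some $\kappa>0$.
\end{enumerate}
Least squares and Huber regression are covered. By Lemma \ref{lem:lin}, condition (a1) holds for all weights of type (A).

Let $\nu_x$ be the law of $e$ given $X=x$, and define the signed measure $\mu_x(du)=g(u)\nu_x(du)$. Statements about $\nu_x$ and $\mu_x$ are meant for almost every $x$. We write $\|\cdot\|$ for the total variation norm of a measure.

\subsection{Arbitrary learners}\label{s:arb}

\begin{theorem}\label{th:reg}
Assume (c1)--(c3), and consider discrete pilots.
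\begin{enumerate}[(i)]
\item All learners of type (G) are efficient if and only if $\nu_x$ is symmetric and $\mu_x$ has a Lebesgue density $k_x$ with $E\TV(k_X)<\infty$. The same condition is necessary and sufficient for type (U).
\item All learners of type (A) are efficient if and only if, in addition, $k_x$ is absolutely continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Theorems \ref{th:exp} and \ref{th:cmr}. Put $s=s(x)=(b_n-\theta_0)^Tx$. Then $\xi_n=X\chi_n$, where
\[
\chi_n(X,|e-s|)=E\big[g(e)\mid X,|e-s|\big],
\]
and $|\chi_n|\le|\xi_n|\le C|\chi_n|$. Let $R_s$ be the reflection $u\mapsto2s-u$, acting on measures, and let $\bar\nu_x=(\nu_x+R_s\nu_x)/2$. We have
\begin{equation}\label{refl}
\tfrac12(\mu_x+R_s\mu_x)(du)=\chi_n(x,|u-s|)\,\bar\nu_x(du).
\end{equation}
Indeed, both sides are invariant under $R_s$ and give the same integral to every bounded function of $|u-s|$. Since $|u-s|$ has the same law under $\bar\nu_x$ and $\nu_x$,
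\begin{equation}\label{tv}
E[\,|\chi_n|\mid X=x]=\tfrac12\|\mu_x+R_s\mu_x\|.
\end{equation}
If $\nu_x$ is symmetric, then $R_s\mu_x=-\mu_x(\cdot-2s)$.

\medskip\noindent\emph{Proof of (i).} Under the stated condition, (\ref{tv}) is at most $|s|\TV(k_x)$. So $\sqrt nE[|\xi_n|\mid X]\le C\TV(k_X)$, which gives the criteria for (G) and (U).

Conversely, either criterion implies that $\sqrt nP|\chi_n|$ is bounded for the shift of the intercept, $s\equiv n^{-1/2}$. By Fatou's lemma, $V(x)=\liminf_n\|\mu_x+R_s\mu_x\|/(2s)$ is integrable. As $R_s\mu_x\to R_0\mu_x$ weakly, we get $0=\mu_x+R_0\mu_x=g\,(\nu_x-R_0\nu_x)$. Hence $\nu_x$ is symmetric. Next, $\{\mu_x-\mu_x(\cdot-2s)\}/(2s)$ converges to the distributional derivative $\mu_x'$. So $\mu_x'$ is a measure of norm at most $V(x)$, which means that $\mu_x$ has a density with $\TV(k_x)\le V(x)$.

\medskip\noindent\emph{Proof of (ii).} Let $k_x$ be absolutely continuous. Then $k_x'=0$ almost everywhere on $\{k_x=0\}$. So $k_x'(u)du=\ell(x,u)\nu_x(du)$ with $\ell=(gk_x'/k_x)\1\{k_x\ne0\}$, and $E|\ell(X,e)|=E\TV(k_X)<\infty$. Taking images under $u\mapsto|u-s|$ does not increase the total variation norm. Hence (\ref{refl}) gives
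\[
P\big|\chi_n-s\,\Pi_{n,b_n}\ell\big|\le E\int\Big|\frac{k_X(u)-k_X(u-2s)}2-sk_X'(u)\Big|du=o(n^{-1/2}),
\]
by dominated convergence. Conditional expectations of a fixed integrable function are uniformly integrable, and $\sqrt ns$ is bounded. So $\sqrt n\chi_n$ is uniformly integrable.

Conversely, let $\sqrt n\chi_n$ be uniformly integrable for $s\equiv n^{-1/2}$. The condition in (i) then holds, so $\Lambda(dx,du)=P_X(dx)\mu_x'(du)$ is a finite signed measure. Multiply (\ref{refl}) by $\sqrt n\,h(x,u)$, with $h$ smooth and compactly supported, and integrate. Split according to whether $\sqrt n|\chi_n|\le M$, and let $n\to\infty$. We obtain
\[
\Big|\int h\,d\Lambda\Big|\le M\,E|h(X,e)|+\epsilon_M\|h\|_\infty,\qquad\text{where }\epsilon_M\to0\text{ as }M\to\infty .
\]
By approximation this holds for all bounded Borel $h$. So $\Lambda$ is absolutely continuous with respect to the law of $(X,e)$, that is, $\mu_x'\ll\nu_x$. Away from $0$, $\nu_x$ has the density $k_x/g$. Thus $\mu_x'$ has a Lebesgue density, except possibly for an atom at $0$. Such an atom would give $k_x(0+)\ne0$, since $k_x$ is odd. This is impossible, because $\int|k_x/g|\le1$ and $|g(u)|\le C|u|$.
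\end{proof}

\begin{remark}
Let the conditional densities $\pi(\cdot\mid x)$ be symmetric and unimodal, and let $L$ be the Lipschitz constant of $g$. Then $\TV(k_x)\le L+L\int|u|\,|d\pi(u\mid x)|=2L$. So Glivenko--Cantelli classes always suffice in this case. If the densities are also locally absolutely continuous on $(0,\infty)$, no size condition is needed at all. This includes every scale mixture of centred Gaussian laws. It also includes the triangular density, whose Fisher information is infinite. Uniform errors satisfy (i) but not (ii).
\end{remark}

\begin{remark}\label{rk:round}
The rounding cannot be omitted. Take least squares with independent Gaussian errors, $X=(1,U)$ with $U$ uniform, $w_0=1$, and the exact least squares pilot with residuals $r_i$. For $n\ge3$, almost surely the $r_i$ sum to zero and no proper nonempty subset of them does. So the $|r_i|$ determine the signs of the $r_i$ up to a common factor $\pm1$. The weights $\w w(X_i)=1\pm n^{-1/4}\sign r_i$ are then available and uniformly consistent, but $|S_n|$ is of order $n^{1/4}$.
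\end{remark}

Rougher densities give intermediate entropy thresholds.

\begin{corollary}\label{cor:ent}
Assume (c1)--(c3) and let $0<\gamma<1$. Suppose that $\nu_x$ has a symmetric density such that
\[
\sup_x\int g(u)^2\big\{\sqrt{\pi(u+s\mid x)}-\sqrt{\pi(u-s\mid x)}\big\}^2du\le C|s|^{2\gamma},\qquad|s|\le1 .
\]
With a discrete pilot, every learner of type (E$_a$) is efficient if $a>(1-\gamma)/2$. For least squares, there is such a density for which this conclusion fails for every $a\le(1-\gamma)/2$.
\end{corollary}

\begin{proof}
Write $\pi_\pm=\pi(v\pm s\mid x)$. Given $X=x$, the variable $v=|e-s|$ has density $\pi_++\pi_-$. Since $g$ is Lipschitz,
\[
\chi_n=g(v)\frac{\pi_+-\pi_-}{\pi_++\pi_-}+O(|s|).
\]
As $(\pi_+-\pi_-)^2/(\pi_++\pi_-)\le2(\sqrt{\pi_+}-\sqrt{\pi_-})^2$, we get $P|\xi_n|^2\le Cn^{-\gamma}$. Chebyshev's inequality gives $\int P(|\xi_n|>u)^{1-a}du\le Cn^{-\gamma/2}$, and Theorem \ref{th:cmr} applies.

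For the converse, let $e$ be independent of $X$, with density proportional to
\[
\exp(-u^2/2)\Big\{1+c\sum_{j\ge1}2^{-j\gamma}\cos(2^ju)\Big\},
\]
where $c$ is so small that the factor in braces is at least $1/2$. This factor is $\gamma$-H\"older, so the hypothesis holds. The Fourier transform of $u\exp(-u^2/2)$ is a multiple of $\omega\exp(-\omega^2/2)$. At $\omega=2^j+1$, the $j$th term therefore dominates the transform $\w k$ of $k(u)=u\pi(u)$, and $|\w k(\omega)|\ge c'2^{-j\gamma}$ for large $j$. Take $n=4^j$ and $s\equiv2^{-j}$. By (\ref{tv}),
\[
\int_0^\infty P(|\xi_n|>u)^{1-a}du\ge P|\chi_n|\ge|\sin(s\omega)|\,|\w k(\omega)|\ge c''n^{-\gamma/2}.
\]
So the criterion of Theorem \ref{th:cmr} fails when $a\le(1-\gamma)/2$.
\end{proof}

\subsection{Lipschitz learners}\label{s:lip}

For many learners, neither rounding nor smoothness of the density is needed. Suppose that
\[
(\w w(X_i))_{i\le n}=A_n\big(X_1,\dots,X_n;(|Y_i-\wt\theta^TX_i|)_{i\le n}\big)
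\]
for a measurable map $A_n$. We call the learner \emph{Lipschitz} if, for all $x$ and all $v,v'\in[0,\infty)^n$,
\begin{equation}\label{lip}
|A_n(x;v)-A_n(x;v')|^2\le C\sum_i(1+v_i+v_i')^2(v_i-v_i')^2 .
\end{equation}
A least squares fit of the squared residuals over any closed convex set is a contraction, so its truncated reciprocal satisfies (\ref{lip}). Note that (\ref{lip}) allows one observation to change its own weight by an amount of order one, which is far from $o(n^{-1/2})$ stability.

\begin{theorem}\label{th:lip}
Assume (c1)--(c3) and $Ee^2<\infty$. All Lipschitz learners of type (A) are efficient, for all pilots whether discrete or not, if and only if $\nu_x$ is symmetric and has a Lebesgue density on $\R\setminus\{0\}$.
\end{theorem}

\begin{proof}
We use (\ref{score}).

\medskip\noindent\emph{Sufficiency.} For $t\in\R^p$, put $s_i=n^{-1/2}t^TX_i$. Let $\Delta_i(t)$ be the $i$th weight computed from $(|e_j-s_j|)_j$, minus $w_0(X_i)$, and let
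\[
S_n(t)=n^{-1/2}\sum_i\Delta_i(t)X_ig(e_i).
\]
By (\ref{lip}) and the Cauchy--Schwarz inequality, the vectors $\Delta(t)\in\R^n$ and $S_n(t)$ are Lipschitz in $t$ on compact sets, with constants that are $O_P(1)$. Since $\sqrt n(\wt\theta-\theta_0)$ is tight, it follows from (A) that $n^{-1}\sum_iE\Delta_i(t)^2\to0$ for each $t$. It also follows that we need only prove $S_n(t)\tp0$ for fixed $t$.

Fix a coordinate and write it as $S=n^{-1/2}\sum_i\Delta_i\varphi_i$, where $\varphi_i$ is a coordinate of $X_i$ times $g(e_i)$. As in Stein's method, let $S^{(i)}$ be this sum without its $i$th term. Because $n^{-1}\sum_iE\Delta_i^2\varphi_i^2\to0$,
\[
E[S\tanh S]=n^{-1/2}\sum_iE[\varphi_i\Delta_i\tanh S^{(i)}]+o(1).
\]
Given all the covariates and $(e_j)_{j\ne i}$, we can write $\Delta_i\tanh S^{(i)}=H_i(|e_i-s_i|)$. By (\ref{lip}),
\[
|H_i(v)-H_i(v')|\le C_i(1+v+v')|v-v'|,\qquad C_i=C+C\Big(n^{-1}\sum_{j\ne i}g(e_j)^2\Big)^{1/2}.
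\]
The variable $C_i$ is independent of $Z_i$ and bounded in $L_2$. Symmetry gives $E[\varphi_iH_i(|e_i|)]=0$. Hence
\begin{equation}\label{stein}
E[S\tanh S]=\frac1n\sum_iE\big[\varphi_i\sqrt n\{H_i(|e_i-s_i|)-H_i(|e_i|)\}\big]+o(1).
\end{equation}
Let $H_i^\delta$ be $H_i$ truncated to $[-\delta,\delta]$. Both $H_i^\delta$ and $H_i-H_i^\delta$ satisfy the same Lipschitz bound as $H_i$. We treat their contributions to (\ref{stein}) in turn.

For $H_i-H_i^\delta$, the integrand is bounded by $CC_i|g(e_i)|(1+|e_i|)$, and these variables are uniformly integrable over $n$ and $i$. By (\ref{lip}), replacing $|e_i-s_i|$ by $|e_i|$ changes $\Delta_i$ by at most $C(1+|e_i|)/\sqrt n$. So the integrand vanishes unless $|\Delta_i|>\delta/2$ or $C(1+|e_i|)>\delta\sqrt n/2$. The probability of this event, averaged over $i$, tends to zero. Thus the contribution is $o(1)$.

For $H_i^\delta$, let $k$ be the density of $\mu_{X_i}$, and let $k^r$ be its convolution with the uniform law on $[-r,r]$. Then $\TV(k^r)\le\|k\|_1/r$. Use the Lipschitz bound against $k-k^r$, and a change of variable against $k^r$. This gives
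\[
\sqrt n\Big|\int k(u)\{H_i^\delta(|u-s_i|)-H_i^\delta(|u|)\}du\Big|\le CC_i\int(1+|u|)|k-k^r|\,du+\frac{C\delta}r\|k\|_1 .
\]
The mean of the first term tends to zero with $r$, uniformly in $n$ and $i$, by dominated convergence and $E(1+|e|)|g(e)|<\infty$. Letting $n\to\infty$, then $\delta\to0$, then $r\to0$, we get $E[S\tanh S]\to0$. Hence $S\tp0$.

\medskip\noindent\emph{Necessity.} We use learners of the form $w_0(x_i)+h_n(x_i,v_i)$ and look at the first coordinate of $S_n$. If symmetry fails, some Lipschitz function $h$ with $|h|\le\kappa$ has $E[h(X,|e|)g(e)]>0$. With $h_n=n^{-1/4}h$ and the pilot $\theta_0$, $S_n$ diverges.

Suppose that symmetry holds but there is no density away from $0$. There is a compact set $D\subset\R^p\times(0,\infty)$ with $P((X,|e|)\in D)>0$, almost all of whose sections $D_x$ are Lebesgue null. Shift the intercept by $s=n^{-1/2}$, and put
\[
h_n(x,v)=\min\big\{\kappa,\ \mathrm{Leb}\{u\in[0,v]:\mathrm{dist}(u,D_x)\le s\}\big\}.
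\]
This function is nondecreasing and $1$-Lipschitz in $v$, and $\sup_vh_n(x,v)\to0$ for almost every $x$. So the learner is Lipschitz and of type (A), and the first coordinate of $S_n$ has variance tending to zero. Its mean is
\[
-E\Big[g(|e|)\,\frac{h_n(X,|e|+s)-h_n(X,||e|-s|)}{2s}\Big].
\]
The quotient is nonnegative, and on $\{(X,|e|)\in D\}$ it almost surely equals $1$ for large $n$. By Fatou's lemma, the mean stays below a negative constant for large $n$.
\end{proof}

As an illustration, consider least squares with $p=q+1$, $\sigma^2(x)=E[e^2\mid X=x]\ge1/K$ and $w_0=1/\sigma^2$. Let $\w\sigma^2$ be the Nadaraya--Watson regression of the squared pilot residuals on the $q$ nonconstant covariates, with bandwidth $h$. Assume that its kernel is nonnegative, bounded, compactly supported, and bounded below near the origin. Put $\w w=\min(K,1/\w\sigma^2)$.

\begin{corollary}
Assume (c1)--(c3), and let $\nu_x$ have a symmetric density. If $h\to0$ and $nh^q\to\infty$, these weights are efficient, for any pilot.
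\end{corollary}

\begin{proof}
Let $\Omega$ be the smoothing matrix; its rows sum to one. Partition $\R^q$ into cubes of side $ch$, with $c$ small, and let $N_i$ be the number of observations in the cube of $X_i$. Then $\Omega_{ij}\le C\1\{|X_i-X_j|\le Ch\}/N_i$, so the column sums are bounded. Hence $\Omega$ is bounded on $\ell_1$ and $\ell_2$, uniformly in $n$, and (\ref{lip}) holds.

It remains to check (A). By the $\ell_1$ bound, we may replace the squared residuals by $e_i^2$. We may then approximate $\sigma^2$ in $L_1$ by a uniformly continuous $m$, and $e^2-\sigma^2(X)$ by a bounded $d$ with $E[d\mid X]=0$. Finally, $\Omega m-m\to0$ uniformly, and $n^{-1}E|\Omega d|^2\le Cn^{-1}E\sum_i1/N_i=O(1/(nh^q))$.
\end{proof}

The entropy bound in Theorem 6 of \citet{portier} gives efficiency only when $nh^{2q+\delta}\to\infty$ for some $\delta>0$, and it requires a smooth kernel and a design density.

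\subsection{Quantile regression}

Now let $\rho$ be the check loss, so that $\varphi(Z,\theta)=X(\tau-\1\{Y\le\theta^TX\})$, and use the summary of Example \ref{ex:quant}. The errors need not be symmetric.

\begin{corollary}
Let $X$ be bounded and $P(e\le0\mid X)=\tau$. Assume that $\pi(u\mid x)$ is bounded and Lipschitz in $u$, uniformly in $x$. Let $w_0(x)=\pi(0\mid x)$, and suppose that $B=-E[w_0^2(X)XX^T]$ is invertible. If $h_n=O(n^{-1/4})$ and the pilot is discrete, every learner of type (U) with values in $[0,K]$ is efficient.
\end{corollary}

\begin{proof}
The integral of $\tau-\1\{u\le0\}$ over $(s-\tau h_n,s+(1-\tau)h_n]$ vanishes at $s=0$ and is $1$-Lipschitz in $s$. On this interval, $\pi(u\mid x)=\pi(0\mid x)+O(h_n+|s|)$. Since $D$ is binary and $E[\varphi_0\mid X]=0$,
\[
E[\,|\xi_n|\mid X]=2\big|E[\varphi_0D\mid X]\big|\le C(|s|+h_n^2)=O(n^{-1/2}).
\]
So $L_n\tp0$ by Theorem \ref{th:cmr}.

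To check (a1), put $d_t=\varphi(\cdot,\theta_0+t)-\varphi_0$. The classes $\{w_0d_t\}$ and $\{|d_t|\}$ are Donsker, being built from indicators of half-spaces. Also $P|d_t|+P|d_t|^2\le C|t|$ and $Pw_0d_t=Bt+O(|t|^2)$. Moreover,
\[
|\Pn(\w w-w_0)d_t|\le\|\w w-w_0\|_\infty\Pn|d_t| .
\]
These facts give consistency, by convexity as in Lemma \ref{lem:lin}, and then the expansion in (a1). Almost surely no hyperplane $y=\theta^Tx$ contains more than $p$ observations, so the first-order condition gives $\Pn\psi_{\w w}(\w\theta)=O(1/n)$.
\end{proof}

\section{Appendix: two auxiliary lemmas}

\begin{lemma}\label{lem:class}
Let $0<a<1/2$. Consider the functions $\sum_{j\le J}\pm j^{-a}\1_{I_j}$, where $J$ is finite and the $I_j$ are disjoint intervals with rational endpoints. This class satisfies the Rademacher bound in (E$_a$).
\end{lemma}

\begin{proof}
Fix $m$ points and $1\le l\le m$. On the ordered points, $\sum_{j\le l}\pm\1_{I_j}$ is a vector in $\{0,\pm1\}^m$ with at most $2l$ changes of value. The logarithm of the number of such vectors is at most $Cl\log(3m/l)$. So the expected Rademacher supremum over them is at most $C\sqrt{ml\log(3m/l)}$. For $l>m$ we use the trivial bound $m$. Writing $j^{-a}=\sum_{l\ge j}\{l^{-a}-(l+1)^{-a}\}$, we obtain the bound
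\[
C\sum_{l\le m}l^{-a-1}\sqrt{ml\log(3m/l)}+m^{1-a}\le C'm^{1-a}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lin}
Assume (c1)--(c3) and $\Pn|\w w-w_0|\tp0$. Then a minimizer $\w\theta$ exists with probability tending to one, it is consistent, and (a1) holds.
\end{lemma}

\begin{proof}
Let $\omega_\delta(e)=\sup_{0<|s|\le\delta}|g(e-s)-g(e)+g'(e)s|/|s|$. This is bounded, and $E\omega_\delta(e)\to0$ as $\delta\to0$. Uniformly in $|t|\le\delta$,
\[
\big|\Pn\w w\{\varphi(\cdot,\theta_0+t)-\varphi_0\}-Bt\big|\le C|t|\big\{\Pn\omega_{C\delta}+\Pn|\w w-w_0|+o_P(1)\big\}.
\]
Also $\Pn\w w\varphi_0\tp0$, and $-B$ is positive definite. Hence, for each small $\delta$, with probability tending to one the convex objective has a positive outward derivative on the whole sphere $|t|=\delta$. Its minimizers then exist, lie inside this sphere, and solve the estimating equation. Applying the display with $\delta=\delta_n\to0$ slowly gives (a1).
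\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Andrews(1994)]{andrews} Andrews, D.~W.~K. (1994). Asymptotics for semiparametric econometric models via stochastic equicontinuity. \emph{Econometrica} 62, 43--72.
\bibitem[Bickel(1982)]{bickel} Bickel, P.~J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\bibitem[Carroll(1982)]{carroll} Carroll, R.~J. (1982). Adapting for heteroscedasticity in linear models. \emph{Ann. Statist.} 10, 1224--1233.
\bibitem[Chen et~al.(2020)]{ccl} Chen, J., D.~L. Chen and G. Lewis (2020). Mostly harmless machine learning: learning optimal instruments in linear IV models. arXiv:2011.06158.
\bibitem[Chen and Chiang(2026)]{chenchiang} Chen, K. and H.~D. Chiang (2026). Cross-fitting-free debiased machine learning with multiway dependence. arXiv:2602.11333.
\bibitem[Chen et~al.(2022)]{csa} Chen, Q., V. Syrgkanis and M. Austern (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.
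\bibitem[Chernozhukov et~al.(2018)]{dml} Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.
\bibitem[Forrester et~al.(2003)]{fhps} Forrester, J., W. Hooper, H. Peng and A. Schick (2003). On the construction of efficient estimators in semiparametric models. \emph{Statist. Decisions} 21, 109--138.
\bibitem[Han and Wellner(2019)]{hanwellner} Han, Q. and J.~A. Wellner (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.} 47, 2286--2319.
\bibitem[Kakwani(1967)]{kakwani} Kakwani, N.~C. (1967). The unbiasedness of Zellner's seemingly unrelated regression equations estimators. \emph{J. Amer. Statist. Assoc.} 62, 141--142.
\bibitem[Kechris(1995)]{kechris} Kechris, A.~S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
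\bibitem[Newey and Powell(1990)]{neweypowell} Newey, W.~K. and J.~L. Powell (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. \emph{Econometric Theory} 6, 295--317.
\bibitem[Portier(2015)]{portier} Portier, F. (2015). Efficiency of $Z$-estimators indexed by the objective functions. arXiv:1509.04413.
\bibitem[Robinson(1987)]{robinson} Robinson, P.~M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. \emph{Econometrica} 55, 875--891.
\bibitem[Schick(1987)]{schick} Schick, A. (1987). A note on the construction of asymptotically linear estimators. \emph{J. Statist. Plann. Inference} 16, 89--105.
\bibitem[van der Vaart(1988)]{vdv88} van der Vaart, A.~W. (1988). Estimating a real parameter in a class of semiparametric models. \emph{Ann. Statist.} 16, 1450--1474.
\bibitem[van der Vaart(1998)]{vdv98} van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
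\bibitem[van der Vaart and Wellner(1996)]{vw96} van der Vaart, A.~W. and J.~A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[van der Vaart and Wellner(2007)]{vw07} van der Vaart, A.~W. and J.~A. Wellner (2007). Empirical processes indexed by estimated functions. arXiv:0709.1013.
\end{thebibliography}
\end{document}
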